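\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{Detecting an Odd Markov Arm:\\ A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among finitely many rested Markov arms, all but one share a transition matrix, and neither of the two matrices is known. Karthik and Sundaresan determined how many observations are needed on average to locate the exceptional arm as the error probability tends to zero, and gave a policy that approaches this limit. We give a short, self-contained proof of their theorem, for the same policy and under the same assumptions. The proof obtains the lower bound from the test statistic that the policy already uses. One estimate of this statistic, valid for every way of sampling the arms, and one change of measure inequality then yield the lower bound, the error guarantee and the expected stopping time. Beyond elementary facts on finite Markov chains and relative entropy, we use only the Azuma--Hoeffding inequality.
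\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a bandit whose $K\geq 3$ arms are independent, irreducible and aperiodic Markov chains on the same finite set. One arm, called odd, has transition matrix $P_1$, and the others have transition matrix $P_2\neq P_1$. The arms are \emph{rested}: a chain moves only when it is observed. A learner who knows neither matrix observes one arm at a time, and must eventually name the odd arm with error probability at most $\epsilon$. Karthik and Sundaresan \cite{KS} showed that the least possible expected number of observations behaves as $\log(1/\epsilon)/D^*$ for an explicit constant $D^*$, and that their policy $\pi^\star(L,\delta)$ comes arbitrarily close to it. The theorem and the policy are theirs. This paper contributes a simpler proof.

\subsection{Prior Works on Rested Arms and Markov Observations}
Rested Markov arms were first studied with a view to maximising reward; see Gittins \cite{Gittins} and Anantharam et al. \cite{AVW}. Moulos \cite{Moulos} considers best arm identification in a one-parameter family of rested chains. He proves a lower bound by a renewal argument, and an upper bound within a factor of four of it by a concentration inequality for Markov chains. Sethi et al. \cite{Sethi} test composite hypotheses about a single chain, so that there is no arm to choose. Their lower bound rests on the Poisson equation and a Markov form of Wald's identity, and they match it with a separate analysis of a test. Both works give non-asymptotic lower bounds, which we do not seek here.

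\subsection{Prior Works on Odd Arm Identification}
For independent observations, the problem was solved by Vaidhiyan and Sundaresan \cite{VS} in the Poisson case and by Prabhu et al. \cite{Prabhu1,Prabhu2} for exponential families, in the tradition of Chernoff \cite{Chernoff} and Albert \cite{Albert}. These papers on the odd arm use a generalised likelihood ratio (GLR) whose numerator is an average rather than a maximum. The policy of \cite{KS} combines such a statistic with Albert's forced exploration. The later papers \cite{KS2,KS3} concern a different model, with restless arms. We know of no proof of the rested theorem other than that in \cite{KS}.

\subsection{Motivation for a New Proof}
The proof in \cite{KS} deals with the Markov dependence three times. For the lower bound, it extends the method of Kaufmann et al. \cite{KCG} and evaluates an expected log-likelihood ratio at a stopping time. For the drift of the statistic, it uses the ergodic theorem and Varadhan's lemma. For the expected stopping time, it bounds the increments of the statistic and proves uniform integrability by splitting a tail probability into seven terms. The tools of \cite{Moulos,Sethi} offer other ways to evaluate the stopped log-likelihood ratio, but the policy must then still be analysed separately. We show that it is enough to deal with the dependence once, at a deterministic time.

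\subsection{Contributions}
The simplifications, and the earlier ideas on which they draw, are as follows.
\begin{enumerate}
\item We estimate the transition counts, and hence the statistic, under \emph{every} policy and with an exponentially small probability of failure (Lemmas \ref{lem:counts} and \ref{lem:stat}). The counts nearly solve a linear system that has only one solution. One equation of the system, the balance between entries into and exits from a state, is classical \cite{Billingsley} and appears in the lower bound of \cite{KS}. A standard bound from universal coding \cite{Davisson} replaces Varadhan's lemma.
\item We prove the lower bound by changing measure to the mixture in the numerator of the statistic. The inequality that controls the error probability in \cite{VS,KS} then gives the lower bound too, on being applied with a negative threshold (Lemmas \ref{lem:change} and \ref{lem:converse}). We need no Wald identity and no choice of least favourable matrices, and zero entries of $P_1$ or $P_2$ need no special care. Changing measure at a fixed horizon goes back to \cite{Chernoff,LR}. For independent observations, the lower bounds of \cite{ARR,DS} also use classes of alternatives that contain mixtures.
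\item Since every approximation carries an exponential bound, the expected stopping time follows by summing a geometric series, as in \cite{Chernoff}. We obtain its exact first-order growth for each $\delta$. We also prove that the optimal sampling proportion is unique, a fact used implicitly in \cite{KS}.
\end{enumerate}

\subsection{Organisation}
Section \ref{sec:notation} fixes the model. Sections \ref{sec:lower} and \ref{sec:ach} state the lower bound and the properties of the policy, from which Section \ref{sec:main} deduces the theorem. Section \ref{sec:proofs} contains the remaining proofs, and Section \ref{sec:summary} concludes.

\section{Notations and Preliminaries}\label{sec:notation}
Write $\cA=\{1,\dots,K\}$ for the arms and $\cS=\{1,\dots,s\}$ for the states. A \emph{configuration} is a triplet $C=(h,P_1,P_2)$ in which $h\in\cA$ and $P_1\neq P_2$ are irreducible, aperiodic transition matrices on $\cS$. Their stationary distributions $\mu_1,\mu_2$ are unique and strictly positive. Under $C$, the arms carry independent Markov chains with a fixed initial distribution $\nu$, governed by $P_1$ on arm $h$ and by $P_2$ elsewhere.

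At time $n=1,2,\dots$, a policy $\pi$ selects an arm $A_n$ and observes the first unread term $\bar X_n$ of that arm's chain. (Time starts at $0$ in \cite{KS}; the shift affects no limit below.) It stops at a time $\tau=\tau(\pi)$ and declares an arm $I$. All its choices depend only on the history $(A^n,\bar X^n)$ available when they are made, and possibly on independent randomisation. Failure to stop counts as $I\neq h$. For the analysis, we let sampling continue after $\tau$, say from arm $1$ if no other rule is given. We write $P^\pi(\cdot|C)$ and $E^\pi[\cdot|C]$ for probabilities and expectations, and set
\begin{equation}
\Pi(\epsilon)\coloneqq\{\pi:\ P^\pi(I\neq h|C)\leq\epsilon\text{ for every configuration }C=(h,P_1,P_2)\}.
\end{equation}

Let $N_a(n,i,j)$ be the number of transitions from $i$ to $j$ seen on arm $a$ by time $n$, and let $\bN_a(n)$ be the $s\times s$ array of these counts. A plus sign in place of an index denotes summation over it. The \emph{row normalisation} of an array $z$ is the matrix $z(i,j)/z(i,+)$. We also put
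\begin{equation}
m_k(i,j)\coloneqq\mu_k(i)P_k(j|i)\quad(k=1,2),\qquad
p_n(a)\coloneqq P^\pi(A_n=a|A^{n-1},\bar X^{n-1},C),\qquad
w_n\coloneqq\frac1n\sum_{t=1}^np_t .
\end{equation}

Given $C$, call a sequence of events $(F_n)$ \emph{rare} if $P^\pi(F_n|C)\leq Be^{-\theta n}$ for some constants $B,\theta>0$ and all $n$. For random vectors, write
\[
U_n\approx V_n\quad\text{if, for every }\eta>0,\text{ the events }\{\|U_n-V_n\|_\infty>\eta\}\text{ are rare.}
\]
Finitely many values of $n$ may be ignored. When such a relation is asserted \emph{for all policies}, $B$ and $\theta$ do not depend on the policy. We use two rules.
\begin{itemize}
\item[(R1)] The relation $\approx$ is transitive, may be checked coordinatewise, and is preserved by uniformly continuous maps. If $V_n$ is a constant $v$, continuity at $v$ suffices. This is immediate from the definition and the union bound.
\item[(R2)] If $p_n\approx w$ for a fixed distribution $w$, then $w_n\approx w$. Indeed, $\|w_n-w\|_\infty>2\eta$ forces $\|p_t-w\|_\infty>\eta$ for some $t>\eta n$, and this has probability at most $\sum_{t>\eta n}Be^{-\theta t}$.
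\end{itemize}
The Azuma--Hoeffding inequality \cite{Azuma} states that a martingale with $S_0=0$ and increments in $[-1,1]$ satisfies $P(|S_n|>\eta n)\leq2e^{-\eta^2n/2}$. In our notation, $S_n/n\approx0$.

\section{The Lower Bound}\label{sec:lower}
Let $D(P\|Q|\mu)\coloneqq\sum_{i,j}\mu(i)P(j|i)\log\frac{P(j|i)}{Q(j|i)}$, where terms with $P(j|i)=0$ vanish, and adopt the convention $0\cdot\infty=0$. Put $\kappa\coloneqq(K-2)/(K-1)$. For $\lambda\in[0,1]$, let $R_\lambda$ be the row normalisation of $\lambda m_1+\kappa(1-\lambda)m_2$, and define
\begin{equation}\label{eq:g}
g(\lambda)\coloneqq\lambda D(P_1\|R_\lambda|\mu_1)+\kappa(1-\lambda)D(P_2\|R_\lambda|\mu_2),\qquad
D^*=D^*(h,P_1,P_2)\coloneqq\max_{0\leq\lambda\leq1}g(\lambda).
\end{equation}
This is the constant of \cite{KS}. We first record what is needed about the maximisation.

\begin{prop}\label{prop:g}
The function $g$ is continuous on $[0,1]$ and positive on $(0,1)$. It has a unique maximiser $\lambda^*$, which depends continuously on $(P_1,P_2)$.
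\end{prop}

Let $\lambda_{opt}(h,P_1,P_2)$ be the distribution on $\cA$ that gives mass $\lambda^*$ to $h$ and divides the rest equally among the other arms.

\begin{prop}\label{prop:lower}
For every configuration $C$,
\begin{equation}
\liminf_{\epsilon\downarrow0}\ \inf_{\pi\in\Pi(\epsilon)}\frac{E^\pi[\tau|C]}{\log(1/\epsilon)}\geq\frac1{D^*}.
\end{equation}
\end{prop}

The idea is that, however the arms are sampled, the evidence against some wrong arm at time $n$ is at most about $nD^*$, whereas a declaration requires evidence of about $\log(1/\epsilon)$. Evidence is measured by the statistic of the next section. The two propositions are proved in Sections \ref{sec:pf_g} and \ref{sec:pf_lower}.

\section{Achievability}\label{sec:ach}
We now recall the statistic and the policy of \cite{KS}, and state their properties.

\subsection{The Modified GLR Statistic}
Suppose that arm $a$ has matrix $Q_1$ and the other arms have matrix $Q_2$. Up to a factor that does not involve $(a,Q_1,Q_2)$, the probability of the history at time $n$ is
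\begin{equation}\label{eq:f}
f_n(a,Q_1,Q_2)\coloneqq\prod_{i,j}Q_1(j|i)^{N_a(n,i,j)}\,Q_2(j|i)^{\sum_{b\neq a}N_b(n,i,j)} .
\end{equation}
Let $\hat f_n(a)$ be its maximum over all pairs of transition matrices. Let $\bar f_n(a)$ be its average under the \emph{prior} that makes the $2s$ rows of $Q_1,Q_2$ independent and uniform on the simplex, that is, Dirichlet$(1,\dots,1)$. The statistics are
\begin{equation}
M_{ab}(n)\coloneqq\log\frac{\bar f_n(a)}{\hat f_n(b)},\qquad M_a(n)\coloneqq\min_{b\neq a}M_{ab}(n).
\end{equation}
The maximum likelihood estimates $\hat P^n_{a,1}$ and $\hat P^n_{a,2}$ are the row normalisations of $\bN_a(n)$ and $\sum_{b\neq a}\bN_b(n)$.

\subsection{The Policy $\pi^\star(L,\delta)$}
The parameters are $L\geq1$ and $\delta\in(0,1)$. The policy begins by selecting arms $1,\dots,K$ in turn. At each time $n\geq K$ it acts as follows.
\begin{enumerate}
\item It finds an arm $h^*(n)$ that maximises $M_a(n)$, breaking ties uniformly at random.
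\item If $M_{h^*(n)}(n)\geq\log((K-1)L)$, it stops and declares $h^*(n)$.
\item Otherwise it draws $A_{n+1}$ uniformly with probability $\delta$, and from $\lambda_{opt}(h^*(n),\hat P^n_{h^*(n),1},\hat P^n_{h^*(n),2})$ with probability $1-\delta$.
\end{enumerate}
The estimates may be undefined, or may fail to form a configuration. In that case any distribution chosen without reference to $L$ may replace $\lambda_{opt}$; this covers the convention of \cite{KS}. After $\tau$, we continue sampling by steps 1 and 3. The law of the whole sequence of observations then does not depend on $L$.

\subsection{Performance of $\pi^\star(L,\delta)$}
Fix a configuration $C=(h,P_1,P_2)$ and $\delta\in(0,1)$, and put
\begin{equation}\label{eq:Ddelta}
w^\delta(a)\coloneqq\frac\delta K+(1-\delta)\lambda_{opt}(h,P_1,P_2)(a),\qquad
D^*_\delta\coloneqq g\Big(\frac\delta K+(1-\delta)\lambda^*\Big)>0 .
\end{equation}
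The next three results give the drift of the statistic, the error probability and the expected stopping time. They are proved in Sections \ref{sec:pf_drift}--\ref{sec:pf_time}.

\begin{prop}\label{prop:drift}
Under $\pi^\star(L,\delta)$, we have $w_n\approx w^\delta$ and $M_h(n)/n\approx D^*_\delta$, with constants that do not depend on $L$.
\end{prop}

\begin{prop}\label{prop:error}
For every $L\geq1$, the policy $\pi^\star(L,\delta)$ belongs to $\Pi(1/L)$.
\end{prop}

\begin{prop}\label{prop:time}
As $L\to\infty$, we have $E[\tau(\pi^\star(L,\delta))|C]/\log L\to1/D^*_\delta$.
\end{prop}

\section{The Main Result}\label{sec:main}
\begin{thrm}[Karthik and Sundaresan \cite{KS}]
Let $K\geq3$ and let $C=(h,P_1,P_2)$ be a configuration. Let $(\epsilon_r)_{r\geq1}$ be error probabilities tending to $0$, and put $L_r=1/\epsilon_r$. Then $\pi^\star(L_r,\delta)\in\Pi(\epsilon_r)$ for all $r$ and all $\delta\in(0,1)$, and
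\begin{equation}
\lim_{r\to\infty}\ \inf_{\pi\in\Pi(\epsilon_r)}\frac{E[\tau(\pi)|C]}{\log L_r}
=\lim_{\delta\downarrow0}\lim_{r\to\infty}\frac{E[\tau(\pi^\star(L_r,\delta))|C]}{\log L_r}
=\frac1{D^*(h,P_1,P_2)} .
\end{equation}
\end{thrm}
\begin{IEEEproof}
The first assertion is Proposition \ref{prop:error}. By Proposition \ref{prop:time}, the inner limit in the middle expression equals $1/D^*_\delta$, which tends to $1/D^*$ because $g$ is continuous. The infimum on the left therefore has limit superior at most $1/D^*$. Its limit inferior is at least $1/D^*$ by Proposition \ref{prop:lower}.
\end{IEEEproof}

\section{Proofs of the Main Results}\label{sec:proofs}
Throughout, $C=(h,P_1,P_2)$ is an arbitrary fixed configuration.

\subsection{Proof of Proposition \ref{prop:g}}\label{sec:pf_g}
For a nonnegative array $z$, define
\begin{equation}\label{eq:Phi}
\Phi(z)\coloneqq\max_Q\sum_{i,j}z(i,j)\log Q(j|i)=\sum_{i,j}z(i,j)\log z(i,j)-\sum_iz(i,+)\log z(i,+),
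\end{equation}
where $Q$ ranges over all transition matrices. The equality holds because relative entropy is nonnegative. As it vanishes only between equal distributions, the row normalisation of $z$ is the only maximiser when all row sums are positive. The function $\Phi$ is continuous, and $\Phi(cz)=c\Phi(z)$ for $c\geq0$. For $x,y\geq0$, put
\begin{equation}\label{eq:G}
G(x,y)\coloneqq x\Phi(m_1)+y\Phi(m_2)-\Phi(xm_1+ym_2)=\min_Q\big\{xD(P_1\|Q|\mu_1)+yD(P_2\|Q|\mu_2)\big\}.
\end{equation}
The first form shows that $G$ is continuous. The second shows that it is nondecreasing in each argument, and positive when $x,y>0$, since no $Q$ equals both $P_1$ and $P_2$. Moreover $g(\lambda)=G(\lambda,\kappa(1-\lambda))$, with $R_\lambda$ as the only minimiser. This proves the first assertion.

Choose a row $i$ in which $P_1$ and $P_2$ differ. Row $i$ of $R_\lambda$ mixes these two rows in the ratio $\lambda\mu_1(i):\kappa(1-\lambda)\mu_2(i)$, so $\lambda\mapsto R_\lambda$ is injective. Let $\lambda\neq\lambda'$ have midpoint $t$. The affine function $\ell(u)=uD(P_1\|R_t|\mu_1)+\kappa(1-u)D(P_2\|R_t|\mu_2)$ then equals $g$ at $t$ and exceeds $g$ elsewhere. Hence $2g(t)=\ell(\lambda)+\ell(\lambda')>g(\lambda)+g(\lambda')$, and $\lambda,\lambda'$ cannot both be maximisers.

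Finally, consider pairs of matrices converging to $(P_1,P_2)$. A limit of stationary distributions is stationary for the limiting matrix, so the stationary distributions converge to $\mu_1,\mu_2$. By the first form in \eqref{eq:G}, the corresponding functions converge uniformly to $g$. Every limit point of their maximisers thus maximises $g$, and equals $\lambda^*$. \qed

\subsection{Three Lemmas That Hold for Every Policy}
The first lemma contains all the analysis of the Markov dependence.

\begin{lemma}\label{lem:counts}
For all policies, $\bN_h(n)/n\approx w_n(h)\,m_1$, and $\bN_a(n)/n\approx w_n(a)\,m_2$ for $a\neq h$.
\end{lemma}
\begin{IEEEproof}
Fix an arm $a$, and let $P_k$ be its matrix. Consider the linear map on real $s\times s$ arrays given by
\[
Tz\coloneqq\Big(\big(z(i,j)-z(i,+)P_k(j|i)\big)_{i,j},\ \ \big(z(+,j)-z(j,+)\big)_j,\ \ z(+,+)\Big).
\]
If $Tz=0$, the first two components show that $v=(z(i,+))_i$ satisfies $vP_k=v$, so $v$ is a multiple of $\mu_k$ by irreducibility. The third component gives $v=0$, and the first then gives $z=0$. Thus $T$ has a linear left inverse.

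Take $z_n=\bN_a(n)-nw_n(a)m_k$. Since $Tm_k=(0,0,1)$, the components of $Tz_n$ are as follows.
\begin{enumerate}
\item $N_a(n,i,j)-N_a(n,i,+)P_k(j|i)$ is a martingale. Its increment is $1_{\{\bar X_n=j\}}-P_k(j|i)$ if $A_n=a$ and arm $a$ was last seen in state $i$, and is zero otherwise.
\item $N_a(n,+,j)-N_a(n,j,+)$ lies in $[-1,1]$, because the observations from a rested arm form a single path.
\item $N_a(n,+,+)-nw_n(a)$ is within $1$ of the martingale $\sum_{t\leq n}(1_{\{A_t=a\}}-p_t(a))$, because every selection of $a$ except the first reveals one transition.
\end{enumerate}
The Azuma--Hoeffding inequality gives $Tz_n/n\approx0$, with constants free of the policy. Applying the left inverse gives $z_n/n\approx0$.
\end{IEEEproof}

For a distribution $w$ on $\cA$ and $a\neq h$, let
\[
G_a(w)\coloneqq G\big(w(h),\,1-w(h)-w(a)\big),\qquad\Gamma(w)\coloneqq\min_{a\neq h}G_a(w).
\]
Some $a\neq h$ has $w(a)\geq(1-w(h))/(K-1)$, and for $w=w^\delta$ equality holds for all $a\neq h$. Since $G$ is monotone,
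\begin{equation}\label{eq:Gamma}
\Gamma(w)\leq g(w(h))\leq D^*\quad\text{for every }w,\qquad\Gamma(w^\delta)=D^*_\delta .
\end{equation}

\begin{lemma}\label{lem:stat}
For all policies and all $a\neq h$, we have $M_{ha}(n)/n\approx G_a(w_n)$ and $M_{ah}(n)/n\approx-G_a(w_n)$.
\end{lemma}
\begin{IEEEproof}
Each of the $2s$ rows contributes to \eqref{eq:f} a factor $\prod_ju_j^{k_j}$, where $u$ is the row and $k=\sum_jk_j\leq n$. Its prior average is the Dirichlet integral
\[
\frac{(s-1)!\,\prod_jk_j!}{(k+s-1)!}=\binom{k+s-1}{s-1}^{-1}\binom{k}{k_1,\dots,k_s}^{-1}\geq(n+1)^{-(s-1)}\max_u\prod_ju_j^{k_j},
\]
where we used that a multinomial probability is at most $1$. Hence, for every arm $b$,
\begin{equation}\label{eq:mix}
0\leq\log\hat f_n(b)-\log\bar f_n(b)\leq2s(s-1)\log(n+1).
\end{equation}
By \eqref{eq:Phi}, $\log\hat f_n(b)=\Phi(\bN_b(n))+\Phi(\sum_{b'\neq b}\bN_{b'}(n))$. The function $\Phi$ is homogeneous, and uniformly continuous on arrays with entries in $[0,1]$. With $x=w_n(h)$ and $y=1-w_n(h)-w_n(a)$, Lemma \ref{lem:counts} and (R1) therefore give
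\begin{align*}
\tfrac1n\log\hat f_n(h)&\approx x\,\Phi(m_1)+(y+w_n(a))\,\Phi(m_2),\\
\tfrac1n\log\hat f_n(a)&\approx w_n(a)\,\Phi(m_2)+\Phi(xm_1+ym_2).
\end{align*}
By \eqref{eq:mix}, the same relations hold for $\bar f_n$. The first right-hand side minus the second is $G(x,y)=G_a(w_n)$.
\end{IEEEproof}

Let $\bar P^\pi_a$ be the law obtained by drawing $(Q_1,Q_2)$ from the prior and running $\pi$ on $(a,Q_1,Q_2)$.

\begin{lemma}\label{lem:change}
Let $F$ be an event determined by the run of $\pi$ up to time $n$, including any declaration made by then. For every $a\neq h$ and every real $x$,
\begin{equation}
P^\pi\big(F\cap\{M_{ah}(n)\geq x\}\,\big|\,C\big)\leq e^{-x}\,\bar P^\pi_a(F).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a history $\omega$ of length $n$. The probability that $\omega$ is seen and $F$ occurs is $q(\omega)f_n(C)$ under $C$, and $q(\omega)\bar f_n(a)$ under $\bar P^\pi_a$. The common factor $q(\omega)\geq0$ collects the probabilities of the initial states and of the policy's own choices. If $M_{ah}(n)\geq x$ at $\omega$, then $f_n(C)\leq\hat f_n(h)\leq e^{-x}\bar f_n(a)$. Multiply by $q(\omega)$ and sum over these $\omega$.
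\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{sec:pf_lower}
We prove the bound in a form that will also serve for Proposition \ref{prop:time}.

\begin{lemma}\label{lem:converse}
Let $d>0$, and let $\pi_\epsilon\in\Pi(\epsilon)$ for $0<\epsilon<1$. Suppose that $\sup_\epsilon P^{\pi_\epsilon}(\Gamma(w_n)>d+\eta\,|\,C)\to0$ as $n\to\infty$, for every $\eta>0$. Then $\liminf_{\epsilon\downarrow0}E^{\pi_\epsilon}[\tau|C]/\log(1/\epsilon)\geq1/d$.
\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$, put $n=\lfloor\log(1/\epsilon)/(d+2\eta)\rfloor$, and let $\epsilon\downarrow0$. By Lemma \ref{lem:stat} and the hypothesis, each used with tolerance $\eta/2$, with probability $1-o(1)$ some $a\neq h$ satisfies $M_{ah}(n)\geq-n(d+\eta)$.

Under the prior, $Q_1$ and $Q_2$ are almost surely distinct and have positive entries, so that $(a,Q_1,Q_2)$ is a configuration. Hence $F=\{\tau\leq n,\ I=h\}$ has $\bar P^{\pi_\epsilon}_a(F)\leq\epsilon$ for every $a\neq h$. Lemma \ref{lem:change} with $x=-n(d+\eta)$ now gives
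\[
P^{\pi_\epsilon}(\tau\leq n|C)\leq\epsilon+P^{\pi_\epsilon}(F|C)\leq\epsilon+o(1)+(K-1)\,e^{n(d+\eta)}\epsilon=o(1),
\]
because $\epsilon\leq e^{-n(d+2\eta)}$. Thus $E^{\pi_\epsilon}[\tau|C]\geq(1-o(1))n$. Divide by $\log(1/\epsilon)$, take the limit inferior, and let $\eta\downarrow0$.
\end{IEEEproof}

By \eqref{eq:Gamma}, every family of policies satisfies the hypothesis with $d=D^*$. Proposition \ref{prop:lower} follows on choosing $\pi_\epsilon$ with expected stopping time within $1$ of the infimum over $\Pi(\epsilon)$. \qed

\subsection{Proof of Proposition \ref{prop:drift}}\label{sec:pf_drift}
The initial round and the uniform draws ensure that $w_n(a)\geq\delta/K$ for all $a$ and all $n\geq K$, on every sample path. As $K\geq3$, it follows that $G_a(w_n)\geq G(\delta/K,\delta/K)>0$ for all $a\neq h$. By Lemma \ref{lem:stat}, outside rare events we have $M_{ha}(n)>0>M_{ah}(n)$ for all $a\neq h$. In that case $M_h(n)>0>M_a(n)$, and so $h^*(n)=h$.

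Since $w_n(h)$ and $1-w_n(h)$ are at least $\delta/K$, we may divide by them in Lemma \ref{lem:counts}:
\[
\frac{\bN_h(n)}{n\,w_n(h)}\approx m_1,\qquad\frac{\sum_{a\neq h}\bN_a(n)}{n\,(1-w_n(h))}\approx m_2 .
\]
Row normalisation is continuous at $m_1$ and $m_2$, so $(\hat P^n_{h,1},\hat P^n_{h,2})\approx(P_1,P_2)$. All pairs of transition matrices near $(P_1,P_2)$ are distinct, irreducible and aperiodic, and $\lambda_{opt}(h,\cdot,\cdot)$ is continuous there by Proposition \ref{prop:g}. Step 3 of the policy therefore gives $p_{n+1}\approx w^\delta$, and (R2) gives $w_n\approx w^\delta$. Finally, by Lemma \ref{lem:stat}, (R1) and \eqref{eq:Gamma},
\begin{equation}\label{eq:drift}
M_h(n)/n\approx\Gamma(w_n)\approx\Gamma(w^\delta)=D^*_\delta .
\end{equation}
No constant depends on $L$, because the sampling rule does not. \qed

\subsection{Proof of Proposition \ref{prop:error}}
Write $\pi=\pi^\star(L,\delta)$ and $\beta=\log((K-1)L)$. For $n\geq K$, the event $\{\tau>n\}$ implies $M_h(n)<\beta$. Its probability tends to $0$ by \eqref{eq:drift}, so the policy stops almost surely. For $a\neq h$, the event $\{\tau=n,\ I=a\}$ implies $M_{ah}(n)\geq\beta$. Lemma \ref{lem:change} with $x=\beta$ gives
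\[
P^\pi(I\neq h|C)=\sum_{a\neq h}\sum_nP^\pi(\tau=n,\ I=a|C)\leq e^{-\beta}\sum_{a\neq h}\sum_n\bar P^\pi_a(\tau=n,\ I=a)\leq(K-1)e^{-\beta}=\frac1L .
\]
As $C$ was arbitrary, $\pi\in\Pi(1/L)$. \qed

\subsection{Proof of Proposition \ref{prop:time}}\label{sec:pf_time}
Keep $\pi$ and $\beta$ as above. Fix $0<\eta<D^*_\delta$, and let $n_L=K+\lceil\beta/(D^*_\delta-\eta)\rceil$. For $n\geq n_L$, the event $\{\tau>n\}$ implies $M_h(n)/n<D^*_\delta-\eta$. By \eqref{eq:drift}, there are $B,\theta>0$, independent of $L$, such that
\[
E^\pi[\tau|C]=\sum_{n\geq0}P^\pi(\tau>n|C)\leq n_L+\sum_{n\geq n_L}Be^{-\theta n}=\frac{\log L}{D^*_\delta-\eta}+O(1).
\]
Since $\eta$ is arbitrary, the limit superior of $E^\pi[\tau|C]/\log L$ is at most $1/D^*_\delta$. By Proposition \ref{prop:error} and \eqref{eq:drift}, Lemma \ref{lem:converse} applies to $\pi_\epsilon=\pi^\star(1/\epsilon,\delta)$ with $d=D^*_\delta$. It shows that the limit inferior is at least $1/D^*_\delta$. \qed

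\section{Summary}\label{sec:summary}
We reproved the theorem of Karthik and Sundaresan from two facts that hold for every policy. First, the modified GLR statistic divided by $n$ is close to an explicit function of the average sampling probabilities, except with exponentially small probability. Second, the statistic controls the change of measure to the prior mixture, which gives the error guarantee at a positive threshold and the lower bound at a negative one. The argument relies on the observations from each arm forming one path of its chain, and we make no claim about restless arms.

\end{document}
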